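# Simulating noisy digital qRAM by amplitude encoding: optimal query overheads for rotation-invariant problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Quantum classifiers usually receive their data as amplitude-encoded states, while the algorithms they are compared with can read coordinates. We determine how many queries this difference can cost on problems that are invariant under rotations of the data, such as linear and quadratic Bayes' classification. We assume that the data are unit vectors in $\mathbb R^d$ and that each stored coordinate carries independent Gaussian noise of standard deviation $\sigma/\sqrt d$, where $\sigma\le1$. An algorithm that makes $T_0$ state-preparation queries and $T$ quantum queries to coordinates can then be replaced by one that makes only $O(T_0+T^2/\sigma^2)$ state-preparation queries, with an arbitrarily small constant loss in success probability. The bound depends on neither the dimension nor the number of vectors. For a classical algorithm with $T$ samples and queries, the bound is $O(T^{3/2}/\sigma^2)$. In this model the exponents $2$ and $3/2$ are optimal, even for promise problems with a yes/no answer. All bounds count queries, not gates.

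Keywords: quantum query complexity, qRAM, amplitude encoding, dequantization, Bayes' classifiers

## 1. Introduction

A quantum learning algorithm needs some way to access its data. The most common assumption is a qRAM that prepares the state $|x^t\rangle=\sum_jx^t_j|j\rangle$ of the $t$th sample, in superposition over $t$. Quantum versions of the nearest mean method [1], support vector machines [2] and Fisher discriminant analysis [3] are built on it. Shao [4] designed quantum Bayes' classifiers with this assumption alone. We call it *amplitude access*.

A memory that stores the samples can also return their coordinates. We call this stronger model *digital access*. The data structure of Kerenidis and Prakash [5] provides it, and its classical analogue is the sample-and-query access used in dequantization [6]. The advantage of quantum algorithms over that classical model has been studied closely. For singular value transformation, the gap in the dependence on the Frobenius norm is at most quartic [7], and this is tight [8].

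The opposite comparison asks how much is lost by seeing the data only as states. Cotler, Huang and McClean [9] gave tasks on which a classical sample-and-query algorithm is exponentially faster than any quantum algorithm that receives copies of the states. They suggested that some dequantization results may therefore reflect an overly strong classical input model. The obstacle is that a typical coordinate has size $d^{-1/2}$. Reading it to relative precision $\sigma$ by amplitude estimation, as in [10] and [4, section 3], takes about $\sqrt d/\sigma$ queries. This factor is unavoidable for general problems.

However, many learning problems do not depend on the coordinate system. The nearest mean, linear and quadratic classifiers are unchanged when all the data are rotated. So are $k$-means and every method based on an inner-product or Gaussian kernel. An algorithm for such a problem may still gain from reading coordinates, for instance by using them as hash values.

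In this paper we find the largest possible gain in queries, assuming that the coordinates carry independent Gaussian noise of relative size $\sigma$. Put $\tau=T/\sigma$. We show that $T$ quantum queries to coordinates can be replaced by

$$O\big(\tau\min\{\tau,\sqrt d\}\big)$$

amplitude queries, while the number of existing amplitude queries grows by only a constant factor. This is optimal up to a constant for every $d\ge2$, every $\sigma\le1$ and every $T$ above an absolute constant. For classical algorithms and constant $\sigma$, the optimal dimension-free bound is $\Theta(T^{3/2})$. So on these problems a classical algorithm can beat every amplitude-access quantum algorithm polynomially, but not exponentially.

The simulation runs the given algorithm on randomly rotated data and keeps the rotation in superposition. Integration by parts on the orthogonal group then replaces the factor $\sqrt d$ by a measure of how strongly the current state depends on the rotation. This quantity grows slowly with the number of queries.

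Several ingredients come from earlier work. Randomizing over a symmetry group is a standard method for permutation-invariant problems [11]. We obtain an algorithm from our estimates through the adversary bound for state conversion [12–14]. We treat the noise in the manner of Zhandry's compressed oracles [15]. Sources for the lower bound techniques are given where they are used.

Section 2 recalls state conversion, and section 3 proves the estimates on the orthogonal group. Section 4 defines the digital model and rotation-invariant problems. Section 5 contains the simulation theorem and the matching lower bounds.

## 2. State conversion with amplitude queries

The input is a list $X=(x^1,\ldots,x^N)$ of unit vectors in $\mathbb R^d$, with $d\ge2$. Let $|\bot\rangle$ be a unit vector orthogonal to $\mathbb C^d$. An *amplitude query* is a possibly controlled application of

$$U_X=\sum_t|t\rangle\langle t|\otimes U(x^t),\qquad U(x)=I-(|\bot\rangle-|x\rangle)(\langle\bot|-\langle x|). \tag{1}$$

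The operator $U(x)$ is a Hermitian unitary that exchanges $|\bot\rangle$ and $|x\rangle$. It can be implemented with any controlled unitary that prepares $|x\rangle$, together with its inverse. Note that

$$\|U(x)-U(x')\|\le2\sqrt2\,\|x-x'\|. \tag{2}$$

Operations that do not depend on $X$ are free, and we omit identity factors on the workspace. The letters $c,C$ denote positive absolute constants whose values may change.

**Definition 1.** For a complex function $K(X,X')$ of two inputs, let $\gamma(K)$ be the infimum of $\sup_X\|a_X\|\cdot\sup_X\|b_X\|$ over all families of vectors such that

$$K(X,X')=\langle a_X,(U_X-U_{X'})b_{X'}\rangle\quad\text{for all }X,X'.$$

Rescaling and taking direct sums shows that $\gamma$ is subadditive. Since $U_X$ is Hermitian, the functions $\pm\overline{K(X',X)}$ have the same value of $\gamma$ as $K$.

The next result is known. We include the short proof, which follows Belovs and Yolcu [14], because our set of inputs is infinite.

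**Lemma 1.** *Let $\psi_X$ be unit vectors, and suppose that $K(X,X')=1-\langle\psi_X,\psi_{X'}\rangle$ satisfies $\gamma(K)<\Gamma$. Then $\psi_X$ can be prepared to within $\epsilon$ in norm with $\lceil4\Gamma/\epsilon^2\rceil$ amplitude queries.*

**Proof.** Write $[a,b]=\langle a_X,(I-U_XU_{X'})b_{X'}\rangle$. After replacing $a_X$ by $U_Xa_X$ and rescaling, we have $K=[a,b]$ with $\|a_X\|^2,\|b_X\|^2\le\Gamma$. Since $K$ is Hermitian, also $K=[b,a]$. For every family $h$ we have $[Uh,Uh]=-[h,h]$. Therefore $K=[v,v]$, where

$$v_X=\tfrac12(a_X+b_X)\oplus\tfrac12U_X(a_X-b_X),\qquad\|v_X\|^2\le\Gamma .$$

Fix a unit vector $\psi^0$. The equation $K=[v,v]$ says that the families $\psi^0\oplus U_Xv_X$ and $\psi_X\oplus v_X$ have the same Gram matrix. After enlarging the workspace, a single unitary $V$ maps the first family to the second.

Let $n=\lceil4\Gamma/\epsilon^2\rceil$, and start from $n^{-1/2}(\psi^0\oplus\cdots\oplus\psi^0\oplus v_X)$ with $n$ copies of $\psi^0$. In round $i$, apply $U_X$ to the last summand, and then apply $V$ to the $i$th and last summands. The result is $n^{-1/2}(\psi_X\oplus\cdots\oplus\psi_X\oplus v_X)$. Omitting $v_X$ at both ends causes an error of at most $2\sqrt{\Gamma/n}\le\epsilon$. □

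**Remark 1.** The vectors below lie in infinite-dimensional spaces. The states of the resulting algorithm are polynomials of bounded degree in $X$, so a finite-dimensional workspace is enough to run it.

## 3. Extracting coordinates of rotated vectors

Let $\mathbb O_d$ be the orthogonal group with its Haar probability measure. We consider smooth functions $f$ from $\mathbb O_d$ to a Hilbert space. Norms and inner products include integration over $R\in\mathbb O_d$. Let $e_1,\dots,e_d$ be the standard basis, and define

$$E_{jk}=e_je_k^T-e_ke_j^T,\qquad L_{jk}f(R)=\frac{d}{ds}f(e^{sE_{jk}}R)\Big|_{s=0},\qquad\|\nabla f\|^2=\sum_{j<k}\|L_{jk}f\|^2 .$$

Each $L_{jk}$ is skew-adjoint. For a family $f_X$, the symbols $\|f\|$ and $\|\nabla f\|$ denote suprema over $X$.

Suppose the Hilbert space has a register $|t,j\rangle$. Let $\Phi_X$ multiply the $(t,j)$ component by

$$\phi_{tj}(R)=\sqrt d\,(Rx^t)_j .$$

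We allow an idle value of the register, on which $\Phi_X=0$. At every $R$,

$$\sum_{k<l}(L_{kl}\phi_{tj})^2=d\sum_{k\ne j}(Rx^t)_k^2\le d. \tag{3}$$

The second bound in the following proposition is what removes the dimension.

**Proposition 1.** *For smooth families $f_X,h_X$, the function $K(X,X')=\langle f_X,(\Phi_X-\Phi_{X'})h_{X'}\rangle$ satisfies*

$$\gamma(K)\le\min\Big\{\sqrt d\,\|f\|\|h\|,\ \frac2{\sqrt d}\big(\|\nabla f\|\|h\|+\|f\|\|\nabla h\|\big)\Big\}.$$

**Proof.** Let $r_k=R^Te_k$ and $z^t=x^t-x'^t$. The vectors $r_k$ are orthonormal, and $z^t=(U(x^t)-U(x'^t))|\bot\rangle$. Denote the $(t,j)$ components of $f_X$ and $h_{X'}$ by $f_{tj}$ and $h_{tj}$. Then

$$K=\sqrt d\sum_{t,j}\langle r_j\otimes f_{tj},\,z^t\otimes h_{tj}\rangle .$$

This has the form required in definition 1 and gives the first bound.

For $k\ne j$ we have $L_{jk}(Rz)_k=-(Rz)_j$. So for any smooth scalar function $F$, integration by parts gives

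$$\int(Rz)_jF\,dR=\frac1{d-1}\sum_{k\ne j}\int\langle r_k,z\rangle\,L_{jk}F\,dR .$$

Apply this to the pointwise inner product of $f_{tj}$ and $h_{tj}$. With $D_jf=\sum_{k\ne j}r_k\otimes L_{jk}f$, we obtain

$$K=\frac{\sqrt d}{d-1}\sum_{t,j}\Big(\langle D_jf_{tj},z^t\otimes h_{tj}\rangle+\langle z^t\otimes f_{tj},D_jh_{tj}\rangle\Big).$$

Both sums have the form required in definition 1. Orthonormality of the $r_k$ gives $\sum_{t,j}\|D_jf_{tj}\|^2\le\|\nabla f\|^2$, and likewise for $h$. Finally, $\sqrt d/(d-1)\le2/\sqrt d$. □

Next we pass to noisy values of the coordinates. For $0<\sigma\le1$, let $g_\phi\in L^2(\mathbb R)$ be the square root of the density of $\mathcal N(\phi,\sigma^2)$. Then

$$\langle g_\phi,\partial_\phi g_\phi\rangle=0,\qquad\|\partial_\phi g_\phi\|=1/(2\sigma). \tag{4}$$

Let $G_X$ be the isometry that appends $g_{\phi_{tj}(R)}$ to the $(t,j)$ component.

**Proposition 2.** *Suppose that $\|f\|,\|h\|\le2$ and $\|\nabla f\|,\|\nabla h\|\le a\sqrt d$. Then $K(X,X')=\langle f_X,(G_X-G_{X'})h_{X'}\rangle$ satisfies*

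$$\gamma(K)\le\frac C\sigma\min\Big\{a+\frac1\sigma,\ \sqrt d\Big\}.$$

**Proof.** Take the Fourier transform of the appended register. It sends $g_\phi$ to $e^{-i\phi p}\hat g(p)$, where $\hat g(p)=(2\sigma^2/\pi)^{1/4}e^{-\sigma^2p^2}$. We use

$$e^{-i\phi p}-e^{-i\phi'p}=-ip(\phi-\phi')\int_0^1e^{-is\phi p}e^{-i(1-s)\phi'p}\,ds .$$

Define the following functions of $(s,p)\in[0,1]\times\mathbb R$:

$$\tilde f_X=e^{-\sigma^2p^2/2}e^{isp\Phi_X}f_X(p),\qquad\tilde h_X=-ip\,e^{\sigma^2p^2/2}\hat g(p)\,e^{-i(1-s)p\Phi_X}h_X .$$

Then $K=\langle\tilde f_X,(\Phi_X-\Phi_{X'})\tilde h_{X'}\rangle$.

We have $|p|e^{-\sigma^2p^2/2}\le1/\sigma$. For $k=1,2$, the $L^2$ norm of $p^ke^{\sigma^2p^2/2}\hat g(p)$ is $O(\sigma^{-k})$. The product rule and (3) now give

$$\|\tilde f\|\le2,\quad\|\nabla\tilde f\|\le\Big(a+\frac2\sigma\Big)\sqrt d,\quad\|\tilde h\|\le\frac C\sigma,\quad\|\nabla\tilde h\|\le\frac C\sigma\Big(a+\frac1\sigma\Big)\sqrt d .$$

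The claim follows from proposition 1. □

We also need to know how the gradient changes when $R$ itself is applied to a register.

**Lemma 2.** *Let $\psi$ be a smooth unit vector. Let $\psi'$ be obtained by applying $R$ or $R^T$, possibly controlled, to a register $\mathbb C^d$. Then*

$$\|\nabla\psi'\|\le\sqrt2+\sqrt{\|\nabla\psi\|^2+4d}.$$

**Proof.** Let $\psi_1,\ldots,\psi_d$ be the components on which the rotation acts, and put $(\Omega\psi)_j=\sum_kL_{jk}\psi_k$. For distinct $j,k,l$ we have $[E_{jk},E_{jl}]=-E_{kl}$. Hence $\sum_j[L_{jk},L_{jl}]=(d-2)L_{kl}$. Integrating by parts twice gives

$$\|\Omega\psi\|^2=\sum_{j,k,l}\langle L_{jl}\psi_k,L_{jk}\psi_l\rangle-(d-2)\langle\psi,\Omega\psi\rangle\le2\|\nabla\psi\|^2+d\|\Omega\psi\|.$$

Thus $\|\Omega\psi\|\le\sqrt2\|\nabla\psi\|+d$. We also have

$$L_{jk}(R^T\psi)=R^T(L_{jk}\psi-E_{jk}\psi),\qquad\sum_{j<k}\|E_{jk}\psi\|^2\le d,\qquad\sum_{j<k}\langle E_{jk}\psi,L_{jk}\psi\rangle=-\langle\psi,\Omega\psi\rangle .$$

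Consequently,

$$\Big|\|\nabla(R^T\psi)\|^2-\|\nabla\psi\|^2\Big|\le2\sqrt2\,\|\nabla\psi\|+3d .$$

This proves the claim for $R^T$. Applied to $R\psi$ in place of $\psi$, it gives $(\|\nabla(R\psi)\|-\sqrt2)^2\le\|\nabla\psi\|^2+3d+2$, which proves the claim for $R$. □

## 4. Digital qRAM and rotation-invariant problems

**Definition 2.** *Digital access with noise $\sigma\in(0,1]$* consists of the oracle $U_X$ and the table

$$Y_{tj}=\sqrt d\,x^t_j+\sigma\xi_{tj}.$$

The $\xi_{tj}$ are independent standard Gaussian variables, drawn once. An *entry query* maps $|t,j,z\rangle$ to $|t,j,z\oplus[Y_{tj}]\rangle$, where $[\cdot]$ is a finite binary encoding of any precision. The query is *classical* if the address and the answer are measured.

Measuring $U(x^t)|\bot\rangle$ returns $j$ with probability $(x^t_j)^2$. A classical sample-and-query algorithm for this table is therefore a special case of an algorithm with classical entry queries.

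**Definition 3.** A *problem* specifies a set of admissible inputs and, for each of them, a subset of correct answers in a fixed finite set. It is *rotation invariant* if $RX=(Rx^1,\ldots,Rx^N)$ is admissible and has the same correct answers whenever $X$ is admissible and $R\in\mathbb O_d$. An algorithm *solves* the problem if it is correct with probability at least $2/3$ on every admissible input. This probability includes the noise.

For example, let $X$ consist of training samples with known classes and a new point $x$. Let $m_i$, $S_i$ and $P_i$ be the mean, covariance matrix and frequency of class $i$. The quadratic Bayes' classifier maximizes

$$-\tfrac12\log\det S_i-\tfrac12(x-m_i)^TS_i^{-1}(x-m_i)+\log P_i .$$

A rotation sends $x,m_i,S_i$ to $Rx,Rm_i,RS_iR^T$ and leaves this value unchanged. The same holds for the linear and nearest mean classifiers, and for promises on condition numbers or margins. The naïve Bayes' classifier uses the diagonal of the covariance matrix and is not rotation invariant.

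**Remark 2.** Suppose an algorithm is correct whenever all coordinates are given to within $\eta/\sqrt d$, where $\eta\le1$. It then works in our model with $\sigma=\eta/\sqrt{2\ln(2Nd/\epsilon)}$, except with probability $\epsilon$. So our upper bounds also cover worst-case errors, at the cost of a logarithmic factor.

**Remark 3.** Some invariance is necessary. If $x_1=\pm1/\sqrt d$, a single entry query finds the sign with probability above $2/3$. By (2), the same task can require $\Omega(\sqrt d)$ amplitude queries.

**Remark 4.** A rotation-invariant problem depends only on the inner products of the data. Nevertheless, computing individual inner products cannot simulate quantum access. Let $x^t=e_{f(t)}$, where $f$ is a Simon function with period $s$. Simon's algorithm finds $s$ with $O(\log N)$ amplitude queries. An oracle for $\langle x^t,x^{t'}\rangle$ only tests whether $t\oplus t'\in\{0,s\}$, so it requires $\Omega(\sqrt N)$ queries [16].

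## 5. The simulation and its optimality

### 5.1. Simulation of entry queries

**Theorem 1.** *Let $\mathcal A$ make $T_0$ amplitude queries and $T\ge1$ entry queries with noise $\sigma\in(0,1]$. Let $\tau=T/\sigma$ and $0<\epsilon<1$. There is an algorithm that makes*

$$O\Big(\epsilon^{-2}\big(T_0+\tau\min\{\tau,\sqrt d\}\big)\Big) \tag{5}$$

*amplitude queries and no entry queries, with the following property. On every $X$, its output distribution is within total variation distance $\epsilon$ of that of $\mathcal A$ on $RX$, where $R$ is Haar random. If the entry queries of $\mathcal A$ are classical, the number of queries can be taken to be*

$$O\Big(\epsilon^{-2}\big(T_0+\tau\min\{\sqrt{T_0}+\sqrt T/\sigma,\sqrt d\}\big)\Big). \tag{6}$$

*In particular, the worst-case success probability on any rotation-invariant problem decreases by at most $\epsilon$.*

For a classical algorithm with at most $T$ samples and $T$ entry queries, (6) is $O(T^{3/2}/(\sigma^2\epsilon^2))$.

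**Proof.** We first write the run of $\mathcal A$ on $RX$ as a sequence of isometries acting on a function $\psi_X(R)$. All measurements are deferred.

An amplitude query to $RX$ is $RU_XR^T$, where $R$ fixes $|\bot\rangle$.

A classical entry query to a new address applies $G_X$ and reads the appended register. A repeated query is answered from memory, with the address register idle.

For quantum entry queries, give each cell $(t,j)$ a register $\mathbb C|\emptyset\rangle\oplus L^2(\mathbb R)$ in the state $g_{\phi_{tj}}$. A query is then a fixed unitary $W$ that reads the addressed cell and acts trivially on $|\emptyset\rangle$. It is diagonal in the values of the cells, so this reproduces the random table.

Now change basis in every cell by the reflection that exchanges $|\emptyset\rangle$ and $g_{\phi_{tj}}$. All cells then start in $|\emptyset\rangle$, and a query becomes $C_XWC_X$, where $C_X$ applies the reflection to the addressed cell only. After swapping that cell into a fixed position,

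$$C_X=I-w_Xw_X^\dagger,\qquad w_X=I\otimes|\emptyset\rangle-G_X .$$

In both cases the initial state is independent of $X$ and $R$. Measuring the output register of the final state gives the desired distribution. By lemma 1, it remains to bound $\gamma$ for the total change in $\langle\psi_X,\psi_{X'}\rangle$.

We begin with the gradient, for which we maintain a bound $\|\nabla\psi\|\le\alpha+\sqrt\beta$, starting from $\alpha=\beta=0$. Note that $\sqrt{(\alpha+\sqrt\beta)^2+b}\le\alpha+\sqrt{\beta+b}$ for $b\ge0$.

- Operations that do not depend on $R$, including $U_X$, preserve the gradient norm.
- By lemma 2, a rotation adds $\sqrt2$ to $\alpha$ and $4d$ to $\beta$.
- By (3) and (4), the reflection $C_X$ adds at most $2\sqrt d/\sigma$ to $\alpha$.
- By (4), the two terms of $L_{jk}(G_X\psi)=G_XL_{jk}\psi+(L_{jk}G_X)\psi$ are orthogonal. So a classical entry query adds at most $d/(4\sigma^2)$ to $\beta$.

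Put $b=\tau$ for quantum entry queries and $b=\sqrt T/\sigma$ for classical ones. Throughout the run,

$$\|\nabla\psi\|/\sqrt d=O\big(T_0/\sqrt d+\sqrt{T_0}+b\big). \tag{7}$$

Next we consider the inner products. An isometry $V_X$ decreases $\langle\psi_X,\psi_{X'}\rangle$ by

$$\langle V_X\psi_X,(V_X-V_{X'})\psi_{X'}\rangle. \tag{8}$$

This vanishes for steps that do not depend on $X$, including the rotations. For $V_X=U_X$ it has $\gamma\le1$. For $V_X=G_X$, proposition 2 applies directly. For $V_X=C_X$, use

$$C_X-C_{X'}=(G_X-G_{X'})w_{X'}^\dagger+w_X(G_X-G_{X'})^\dagger .$$

The first term has the form of proposition 2, with $h_X=w_X^\dagger\psi_X$ and with $f_X$ the $L^2(\mathbb R)$ part of $C_X\psi_X$. The second has that form after conjugation and exchange of $X$ and $X'$. All these families have norm at most $2$. By (3) and (4), their gradients also satisfy (7).

If $T_0\le d$, then $T_0/\sqrt d\le\sqrt{T_0}$. Otherwise $\sqrt d\le\sqrt{T_0}$. Since $b\ge1/\sigma$, summing over all steps gives

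$$\gamma\big(1-\langle\psi_X,\psi_{X'}\rangle\big)=O\big(T_0+\tau\min\{\sqrt{T_0}+b,\sqrt d\}\big)$$

for the final states. This proves (6). When $b=\tau$, the second term is at most $2T_0$ if $\tau\le\sqrt{T_0}$, and at most $2\tau\min\{\tau,\sqrt d\}$ otherwise. This proves (5). □

### 5.2. Optimality for classical entry queries

Our first hard problem asks for a partition of the data into two groups whose sums are far apart.

**Splitting problem.** The input satisfies $\sum_t|\langle x^t,r\rangle|\ge3N/(4\sqrt d)$ for every unit vector $r$. Find $s\in\{\pm1\}^N$ such that $\|\sum_ts_tx^t\|\ge N/(10\sqrt d)$.

This problem is rotation invariant. A related $d^{3/2}$ bound for finding a top eigenvector appears in [17]. Here the algorithm is free to split along any direction, so we need an exponentially small bound for each one. We obtain it by combining the truncation of weak queries [18] with the counting argument of [19].

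**Theorem 2.** *Let $N\ge Cd$ and $\sigma\le1$. A classical algorithm with $N$ entry queries answers the splitting problem correctly with probability at least $0.9$. Solving the problem with amplitude queries alone requires $\Omega(N\sqrt d)$ queries.*

**Proof.** The classical algorithm outputs $s_t=\operatorname{sgn}Y_{t1}$. Put $\phi_t=\sqrt d\,x^t_1$. The losses $|\phi_t|-s_t\phi_t$ are independent and bounded by $2|\xi_{t1}|$. Each has mean at most $|\phi_t|e^{-\phi_t^2/2}<0.61$. Since $\sum_t|\phi_t|\ge0.75N$, Chebyshev's inequality gives $\sum_ts_t\phi_t\ge N/10$ with probability $1-O(1/N)$.

For the lower bound, take the $x^t$ independent and uniform on the sphere. We have $\sqrt d\,\mathbb E|\langle x^t,r\rangle|\ge\sqrt{2/\pi}>0.79$. Symmetrization and the contraction principle [20] give

$$\mathbb E\sup_{\|r\|=1}\Big|\sum_t\big(|\langle x^t,r\rangle|-\mathbb E|\langle x^t,r\rangle|\big)\Big|\le4\sqrt N .$$

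So the input is admissible with probability at least $0.99$.

Fix a $1/2$-net of the sphere with at most $5^d$ points. A correct answer satisfies $\sum_ts_t\phi_t\ge N/20$ for some $r$ in the net, where now $\phi_t=\sqrt d\langle x^t,r\rangle$. We bound the probability of this event for a fixed $r$.

The bound $\mathbb Ee^{2|\phi_t|}\le2e^2$ implies $\mathbb E\exp(|\phi_t|1_{|\phi_t|>8})\le e^{1/80}$. Hence the indices with $|\phi_t|>8$ contribute less than $N/40$, except with probability $e^{-N/80}$.

Condition on everything except the signs $b_t$ of the remaining $\phi_t$. These signs are independent and uniform. By (2),

$$U_X=\bar U+\sum_tb_t|t\rangle\langle t|\otimes\Delta_t,\qquad\|\bar U\|\le1,\qquad\|\Delta_t\|\le\eta:=23/\sqrt d .$$

Expand the final state of a $Q$-query algorithm accordingly. The part with $k$ factors from the second summand has degree at most $k$ in $b$ and norm at most $(Q\eta)^k/k!$.

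Let $\beta$ be a small constant, and suppose that $Q\eta\le\beta N/(2e)$. The parts with $k>\beta N$ have total norm at most $2^{1-\beta N}$. What remains is

$$\psi_\le(b)=\sum_{|S|\le\beta N}\hat\psi_S\prod_{t\in S}b_t,\qquad\sum_S\|\hat\psi_S\|^2=\mathbb E_b\|\psi_\le(b)\|^2\le9 .$$

Let $\Pi_s$ project on the output $s$. By the Cauchy–Schwarz inequality,

$$\|\Pi_s\psi_\le(b)\|^2\le(e/\beta)^{\beta N}\sum_S\|\Pi_s\hat\psi_S\|^2 .$$

For fixed $s$, Hoeffding's inequality shows that the remaining indices contribute at least $N/40$ with probability at most $e^{-c_1N}$, where $c_1=1/204800$. Summing over $s$, the probability of this event for the actual output is at most

$$18(e/\beta)^{\beta N}e^{-c_1N}+8\cdot4^{-\beta N}.$$

Choose $\beta$ small, and take a union bound over the net. For $N\ge Cd$, every algorithm with at most $cN\sqrt d$ queries succeeds with probability at most $e^{-cN}$. □

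Taking $T=N=\Theta(d)$ gives the lower bound $\Omega(T^{3/2})$.

### 5.3. Optimality for quantum entry queries

Quantum entry queries can destroy the coherence between two vectors at distance $\delta$ at cost $O(\sigma/\delta)$. We show that in high dimension this costs $\Omega(1/\delta^2)$ amplitude queries, provided the two vectors cannot be located together. To turn coherence into a classical answer we use equations about claws, as in proofs of quantumness [21].

Let $M=2^n$, and let $\pi_0,\pi_1$ be permutations of $\{0,1\}^n$. A *position* $u=(a,w)\in\{0,1\}\times\{0,1\}^n$ has the *label* $\pi(u)=\pi_a(w)$. Each label $v$ has two positions, whose XOR we call $s_v$. It also has two unit vectors $c_{0,v},c_{1,v}$. For each position $u=(a,w)$, the input contains

- a number of identical copies of $c_{a,\pi(u)}$, and
- the vectors $(-1)^{z\cdot\pi(u)}e$ for $z\in\{0,1\}^n$, where $e$ is a common unit vector.

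Call $v$ *equal* if $c_{0,v}=c_{1,v}$, *near* if $\|c_{0,v}-c_{1,v}\|=\delta$, and *far* otherwise. For $y\in\{0,1\}^{n+1}$, the pair $(v,y)$ is *good* if $v$ is equal and $y\cdot s_v=0$, or if $v$ is near and $y\cdot s_v=1$. These products are taken modulo $2$.

Fix a constant $B$ such that a uniform unit vector $x$ satisfies $1/B\le\sqrt d|x_1|\le B$ with probability at least $0.99$, for all $d\ge2$.

**Pair problem.** At least $48\%$ of the labels are equal. For every unit vector $r$, at least $47\%$ of the labels are near and satisfy

$$\delta/B\le\sqrt d\,|\langle r,c_{0,v}-c_{1,v}\rangle|\le B\delta. \tag{9}$$

Output $m$ pairs $(v_i,y_i)$ with distinct labels, at least $0.6m$ of which are good.

This problem is rotation invariant. For an integer $q\ge1000B^2$ we set

$$\omega=\sqrt{2\ln2}/\sigma,\qquad\delta=1000B/(\omega q).$$

**Lemma 3.** *Let $m\ge200$ and $M\ge100m^2$. With $\operatorname{poly}(q,n)$ copies at each position, the pair problem can be answered correctly with probability at least $0.9$ using $m$ amplitude queries and $6qm$ entry queries.*

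**Proof.** Let $\phi_u$ be $\sqrt d$ times the first coordinate of the vector copied at $u$. Let $z_u$ be the average of $e^{i\omega Y_{t1}}$ over its copies. Then $\mathbb Ez_u=\frac12e^{i\omega\phi_u}$. By Hoeffding's inequality, with probability at least $0.99$ every $z_u$ is within $c/q^2$ of its mean.

Two entry queries give a block-encoding of $\operatorname{diag}(z_u)$. One round of oblivious amplitude amplification [22] uses it three times and block-encodes $3z_u-4z_u|z_u|^2$. Thus six entry queries apply the phase $e^{i\omega\phi_u}$ with error at most $0.005/q$.

Prepare the uniform superposition over $u$ and $z$. Query the vectors $(-1)^{z\cdot\pi(u)}e$, apply Hadamard gates to $z$, and measure that register. This gives a uniform label $v$ and the uniform superposition of its two positions. Choose $k$ uniformly in $\{1,\ldots,q\}$ and apply the phase $k$ times. Finally, apply Hadamard gates to the position register and measure it to obtain $y$.

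Let $\Delta$ be the difference of the two values of $\phi_u$. With exact phases, $y\cdot s_v=1$ has probability $(1-\cos k\omega\Delta)/2$. This is zero for an equal label. For a label satisfying (9) with $r=e_1$, we have $1000/q\le|\omega\Delta|\le1$. The average of $\cos k\omega\Delta$ over $k$ is then at most $1/(q|\sin(\omega\Delta/2)|)<0.004$.

So the pair is good with probability at least $0.48+0.47\cdot0.498-0.01>0.7$. Repeat $m$ times. The total failure probability is at most $0.01+e^{-0.02m}+m^2/M<0.1$. □

For the lower bound, define an input distribution $\mu$ as follows. The permutations are independent and uniform, and $e$ is fixed. Independently, each label receives the *type* equal, near or far, with probabilities $0.49$, $0.49$ and $0.02$. The vector $c_{0,v}$ is uniform. According to the type, $c_{1,v}$ is the same vector, a uniform unit vector at distance $\delta$, or an independent uniform unit vector.

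The sets defined by (9) form a class of VC dimension $O(d)$. By uniform convergence [20], an input from $\mu$ is admissible with probability at least $0.99$ when $M\ge Cd$.

Let $\psi$ be the final state of an algorithm with $Q\ge1$ amplitude queries. Let $A_{a,v}$ be the operator that averages a function over a fresh uniform value of $c_{a,v}$. Define

$$J_v=(I-A_{0,v})(I-A_{1,v}).$$

Thus $J_v\psi$ is the part of $\psi$ that depends jointly on both vectors of $v$.

**Lemma 4.** $\sum_v\mathbb E_\mu\|J_v\psi\|^2=O(Q^7/M)$.

**Proof.** We use two results of Zhandry [23]. An algorithm with $Q$ queries finds a collision of a random function with range size $M$ with probability $O(Q^3/M)$. It distinguishes a random permutation of $M$ points from a random function with advantage $O(Q^3/M)$. It follows that $O(Q)$ queries to $\pi_0,\pi_1$ find both positions of some label with probability $O(Q^3/M)$.

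Fix $v$, write $c_0,c_1$ for its vectors, and let $c_0',c_1'$ be fresh independent uniform vectors. Let $H(i,j)$ be the final state when the first $i$ queries use $c_0'$ in place of $c_0$, and the first $j$ queries use $c_1'$ in place of $c_1$. Then

$$J_v\psi=\mathbb E_{c_0',c_1'}\sum_{i,j=1}^Q\big[H(i-1,j-1)-H(i,j-1)-H(i-1,j)+H(i,j)\big].$$

The terms with $i=j$ vanish, because $c_0$ and $c_1$ occur in different blocks of the oracle.

Suppose $i<j$, and let $\Pi_a$ project on the indices holding copies of $c_a$. The norm of the bracket is at most

$$2\|\Pi_1V\,U(c_0)\Pi_0\psi_i\|+2\|\Pi_1V\,U(c_0')\Pi_0\psi_i\|. \tag{10}$$

Here $\psi_i$ is the state before query $i$, computed with $(c_0',c_1')$. The unitary $V$ consists of the steps between queries $i$ and $j$, computed with $(c_0,c_1')$.

Consider the following procedure with access to the permutations. It samples all types and vectors itself and runs the algorithm until query $i$. It measures the queried position and computes its label. It replaces the vector at that position by a fresh uniform one, using either the new or the old vector for query $i$ itself. It then continues until query $j$ and measures the position again.

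This procedure uses $O(Q)$ queries to the permutations. The probability that it samples $v$ as far and observes its two positions in this order is $0.02$ times the expected square of the corresponding norm in (10). These events are disjoint for different $v$. So the expected squared norms of the brackets sum over $v$ to $O(Q^3/M)$.

The case $j<i$ is symmetric. The Cauchy–Schwarz inequality over the $Q^2$ brackets completes the proof. □

**Proposition 3.** *If $\lambda:=4\delta^2Q(Q+d)/d\le0.01$, then an algorithm with $Q$ amplitude queries answers the pair problem correctly under $\mu$ with probability at most*

$$8e^{-0.02m}+O\big(m^2\,450^mQ^7/M\big).$$

**Proof.** For a tuple $\mathbf v=(v_1,\ldots,v_m)$ of distinct labels, let $\Pi_{\mathbf v}$ project on the outputs with these labels. Put

$$\chi_{\mathbf v}=\prod_i(I-J_{v_i})\psi,\qquad\Lambda=\sum_{\mathbf v}\mathbb E_\mu\|\Pi_{\mathbf v}(\psi-\chi_{\mathbf v})\|^2 .$$

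We first bound $\Lambda$. We have $\psi-\chi_{\mathbf v}=\sum_i\prod_{l<i}(I-J_{v_l})J_{v_i}\psi$. Each $I-J_v$ is a signed sum of three averaging operators. By Jensen's inequality, each of these can be removed from a squared norm if we condition $v$ to be far. That conditioning increases an expectation by a factor of at most $50$. Hence

$$\mathbb E_\mu\|\Pi_{\mathbf v}(\psi-\chi_{\mathbf v})\|^2\le m\,9^m50^m\sum_i\mathbb E_\mu\|\Pi_{\mathbf v}J_{v_i}\psi\|^2 .$$

The projectors $\Pi_{\mathbf v}$ are mutually orthogonal, so lemma 4 gives $\Lambda=O(m^2450^mQ^7/M)$.

Now fix $\mathbf v$, the permutations and the vectors of all other labels, and write $\chi=\chi_{\mathbf v}$. By (1), $\psi$ is a polynomial of degree at most $2Q$. So $\chi$ is a linear combination of products whose $i$th factor is a spherical harmonic in just one of $c_{0,v_i},c_{1,v_i}$. Write $\chi=\sum_{\mathbf k}\chi_{\mathbf k}$, where $\mathbf k=(k_1,\ldots,k_m)$ lists the degrees and $\sum_ik_i\le2Q$.

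We use the Funk–Hecke formula [24]. Averaging a harmonic of degree $k$ over the points at distance $\delta$ from a given point multiplies it by $\rho_k=P_k(1-\delta^2/2)$. Here $P_k$ is the Gegenbauer polynomial normalized by $P_k(1)=1$. On $[-1,1]$ it satisfies $|P_k|\le1$ and $|P_k'|\le k(k+d-2)/(d-1)$. Therefore

$$\sum_i(1-\rho_{k_i})\le\lambda. \tag{11}$$

Consider functions $f_0(c_0)+f_1(c_1)$ of a single pair, where $f_0,f_1$ are harmonics of the same degree $k$. Different degrees are orthogonal under each type. For $k\ge1$, the inner products under the three types differ only in the coefficient of the cross terms. This coefficient is $1$ for equal, $\rho_k$ for near and $0$ for far. Thus, in degree $k$,

$$\langle\cdot,\cdot\rangle_{\rm near}=\rho_k\langle\cdot,\cdot\rangle_{\rm equal}+(1-\rho_k)\langle\cdot,\cdot\rangle_{\rm far}.$$

This also holds for $k=0$.

Let $\theta$ be the vector of types of $v_1,\dots,v_m$, with far set $F$ and near set $Z$. Let $\|\cdot\|_\theta$ be the corresponding $L^2$ norm. Let $\|\cdot\|_{[F]}$ be the norm when the labels in $F$ are far and the others are equal. Taking tensor products, we obtain for any projector $\Pi$ on the workspace

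$$\|\Pi\chi\|_\theta^2=\sum_{\mathbf k}\sum_{D\subseteq Z}\ \prod_{i\in D}(1-\rho_{k_i})\prod_{i\in Z\setminus D}\rho_{k_i}\ \|\Pi\chi_{\mathbf k}\|^2_{[F\cup D]}. \tag{12}$$

All coefficients are nonnegative by (11). Keeping only $D=\emptyset$ gives

$$\|\Pi_{\mathbf v}\chi\|_\theta^2\ge(1-\lambda)\|\Pi_{\mathbf v}\chi\|^2_{[F]}. \tag{13}$$

Let $\Pi^\theta$ project on the correct outputs with labels $\mathbf v$. In (12) with $\Pi=\Pi^\theta$, bound the second product by $1$ and let $D$ range over all subsets of the complement of $F$. Given $F$, only the projector now depends on $\theta$.

For a fixed output, the pairs outside $F$ are good independently with probability $1/2$, and those in $F$ are never good. Hoeffding's inequality gives $\mathbb E[\Pi^\theta\mid F]\preceq e^{-0.02m}\Pi_{\mathbf v}$. Moreover, the probability of the far set $F$ is $49^{|D|}$ times that of $F\cup D$. Regrouping the terms by $F\cup D$, we find

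$$\mathbb E_\theta\|\Pi^\theta\chi\|_\theta^2\le e^{-0.02m}\,\mathbb E_F\sum_{\mathbf k}\|\Pi_{\mathbf v}\chi_{\mathbf k}\|^2_{[F]}\prod_{i\in F}\big(1+49(1-\rho_{k_i})\big).$$

By (11), the product is at most $e^{49\lambda}$. Since $e^{49\lambda}/(1-\lambda)<2$, equation (13) gives

$$\mathbb E_\theta\|\Pi^\theta\chi\|_\theta^2\le2e^{-0.02m}\,\mathbb E_\theta\|\Pi_{\mathbf v}\chi\|_\theta^2 .$$

Finally, average over the data we fixed and sum over $\mathbf v$. We have $\sum_{\mathbf v}\mathbb E_\mu\|\Pi_{\mathbf v}\chi_{\mathbf v}\|^2\le2+2\Lambda$. So the success probability is at most $4e^{-0.02m}(2+2\Lambda)+2\Lambda$. □

**Theorem 3.** *Let $d\ge2$, $\sigma\in(0,1]$, $T\ge C$ and $\tau=T/\sigma$. There is a rotation-invariant problem on $\operatorname{poly}(d,\tau)$ vectors in $\mathbb R^d$ that can be answered correctly with probability at least $0.9$ using $O(1)$ amplitude queries and $T$ entry queries with noise $\sigma$. Solving it with amplitude queries alone requires $\Omega(\tau\min\{\tau,\sqrt d\})$ queries.*

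**Proof.** Take the pair problem with $m=200$ and $q=\lfloor T/1200\rfloor$, so that $\delta=\Theta(1/\tau)$. Let $M$ be the least power of two above $C(d+\tau^{14})$. Lemma 3 gives the algorithm.

If $Q\le c\tau\min\{\tau,\sqrt d\}$, then $\lambda\le0.01$. Proposition 3 bounds the success probability under $\mu$ by $0.2$. An algorithm that solves the problem would succeed with probability at least $0.99\cdot2/3$. □

### 5.4. Problems with two possible answers

The two problems above have long answers, whereas a binary classifier returns one bit. The small success probabilities in our lower bounds let us reduce to that case.

**Theorem 4.** *Let $\sigma=1$ and let $T$ be sufficiently large. There are rotation-invariant promise problems with a yes/no answer, for suitable $N$ and $d$, with the following properties.*

*(i) The first is solved by $O(T)$ classical samples and entry queries, but needs $\Omega(T^{3/2})$ queries under amplitude access.*

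*(ii) The second is solved by $O(T)$ quantum queries under digital access, but needs $\Omega(T^2/\log^2T)$ queries under amplitude access.*

*The numbers of vectors are $2^{O(T)}$ and $T^{O(\log T)}$, respectively.*

**Proof.** For (i), start from the splitting problem with $T$ vectors, $d=\Theta(T)$ and $Q=\lfloor cT^{3/2}\rfloor$. For (ii), start from the pair problem with $d=T^2$, $m=\lceil C\log T\rceil$, $q=\lfloor T/(6m)\rfloor$ and $Q=\lfloor cq^2\rfloor$. Let $M$ be a sufficiently large power of two that is polynomial in $T$.

In each case, an algorithm with at most $Q$ amplitude queries finds a correct answer with probability at most $1/(400Q^2)$ under the hard distribution. This follows from the proof of theorem 2 and from proposition 3.

Add a reference unit vector $e$, which is fixed in the hard distribution, and one vector for each possible answer. The vector of an answer is $(-1)^be$ if that answer is correct, and $e$ otherwise. Include a large constant number of copies of each new vector. The new problem is to find the bit $b$. It is rotation invariant.

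With digital access, find a correct answer and compare its vector with $e$. One amplitude query in superposition makes this comparison exactly. A classical algorithm instead samples $j$ from $e$. The $j$th coordinate of $e$ then has absolute value at least $0.1/\sqrt d$ with probability at least $0.99$. Averaging the noisy $j$th coordinates over the copies determines both signs with probability at least $0.99$.

Now consider a $Q$-query algorithm with amplitude access. When $b=0$, the new vectors carry no information. So the expected weight of any query on the vectors of correct answers is at most $1/(400Q^2)$, since measuring that query gives an algorithm for the original problem. By the hybrid argument [16], the final states for $b=0$ and $b=1$ have expected distance at most $2Q/(20Q)=0.1$.

An algorithm that solves the problem needs distance at least $1/3$ on every admissible input. Admissible inputs have probability at least $0.99$, which is a contradiction. □

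Table 1 collects the results of this section.

**Table 1.** Amplitude queries needed to replace $T$ queries under digital access on rotation-invariant problems, for constant $\sigma$ and $\epsilon$.

| Algorithm replaced | Coordinate estimation [4, 10] | Theorem 1 | Lower bound |
|---|---|---|---|
| Classical | $\tilde O(T\sqrt d)$ | $O(T\min\{\sqrt T,\sqrt d\})$ | $\Omega(T\sqrt d)$ for $d\le cT$ |
| Quantum | $\tilde O(T\sqrt d)$ | $O(T\min\{T,\sqrt d\})$ | $\Omega(T\min\{T,\sqrt d\})$ |

## 6. Conclusions

We compared amplitude access with digital access to coordinates that carry independent Gaussian noise. For rotation-invariant problems at a fixed noise level, the two query complexities are polynomially related, independently of the dimension and the number of samples. The optimal exponent is $2$ for quantum algorithms and $3/2$ for classical ones. In particular, if a linear or quadratic Bayes' classification task can be solved with polylogarithmically many digital queries at inverse polylogarithmic noise, then polylogarithmically many state-preparation queries also suffice. Exponential query gaps of the kind found in [9] cannot occur in this setting.

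Three questions remain open. Our simulation uses input-independent unitaries whose gate complexity we have not bounded. We have not determined the optimal dependence on $\sigma$ for classical entry queries. Finally, the algorithm of lemma 3 averages independent errors, so the best exponent could be smaller than $2$ for quantum algorithms that must tolerate worst-case errors of constant relative size.
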